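# Bounds for the BMI Eigenvalue Problem on an Enlarged Domain

Claude

*Autonomous unpublished manuscript*

**— No Gap, and Polynomial Time for Each Matrix Size —**

The bilinear matrix inequality (BMI) eigenvalue problem over a box is NP-hard even for $1\times1$ matrices. It is shown that the exponential dependence on the number of variables disappears if the returned point may lie in the box enlarged by the factor 1.67. For rational $m\times m$ data, a randomized algorithm returns a lower bound for the original box and a point of the enlarged box whose value exceeds that bound by at most $\epsilon$. Its expected time is $2^{\mathrm{poly}(m)}$ times a polynomial in the input length and $\log(1/\epsilon)$. No conditioning or genericity assumption is needed. The proof reduces the range of the matrix function, without error, to BMIs with $\mathrm{poly}(m)$ variables. The problem remains NP-hard for factors below $\sqrt{\pi/2}$. If the factor may be polynomial in $m$, the exponent drops to $O(m^2\log 2m)$, which is optimal up to the logarithm under the exponential time hypothesis.

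**Key Words:** BMI eigenvalue problem, branch and bound algorithm, Grothendieck inequality, fixed-parameter tractability

## 1. Introduction

Many design problems with no known description by linear matrix inequalities (LMIs) can be written as bilinear matrix inequalities (BMIs) [1]. Their solvability is NP-hard to decide [2]. Goh et al. [3] proposed a branch and bound algorithm which minimizes the greatest eigenvalue of a biaffine $m\times m$ matrix function over a box. Fujioka and Hoshijima [4] tightened its lower bound, took an upper bound from the relaxed optimizer, and estimated the gap between them. Later algorithms add cuts [5] or branch on fewer variables [6]. These methods close the gap by subdividing the box, and their worst case estimates are exponential in the number of branching variables.

The inequality and the box play different roles. The inequality expresses a requirement such as stability, and even a small violation is unacceptable. The box is often only a guess, as in the stabilization example of [4]. It is therefore natural to keep the inequality exact and to move all conservativeness into the size of the box, as Ben-Tal and Nemirovski [7] did for robust LMIs.

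Two known results give guarantees of this kind for $n$ variables. For one scalar bilinear form, the Grothendieck inequality gives a constant enlargement [8, 9]. For a fixed number of quadratic equations, the algorithms of Barvinok [10] and of Grigoriev and Pasechnik [11] run in polynomial time. Applied to the ball around the box, they give the enlargement $\sqrt n$ with an exponent of $n$ that grows like $m^2$.

The usual semidefinite relaxation does not combine these advantages, since its ratio is unbounded with two indefinite constraints [12]. Barvinok and Rudelson [13] deduce exact solvability from a relaxed solution under an additional spectral condition. Simultaneous approximation of several objectives is known for cuts with nonnegative weights [14].

In this paper, we will obtain exactness and a constant enlargement together, for arbitrary data.

- With the enlargement 1.67, the gap is closed in expected time $2^{\mathrm{poly}(m)}$ times a fixed polynomial in the input length and $\log(1/\epsilon)$ (Theorem 3).
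- More generally, every matrix attained on the box is attained *exactly* by one of $2^{\mathrm{poly}(m)}$ computable subproblems. Each has $\mathrm{poly}(m)$ variables and lies in the enlarged box (Theorem 2).
- With an enlargement polynomial in $m$, there is a deterministic algorithm with the factor $(2m)^{O(m^2)}$ in its running time (Theorem 4).

We first derive bounds with a small additive gap. That step combines Krivine's rounding [8] with the ideas of weak regularity [15] and global correlation rounding [16, 17]. The main step is then to remove the additive error, however ill-conditioned the data are. Examples will show that neither the enlargement nor the exponential dependence on $m$ can be avoided under standard complexity assumptions.

## 2. BMI Eigenvalue Problem

### 2.1 Problem Formulation

Let $z=(x,y)\in\mathbb R^{n_x}\times\mathbb R^{n_y}=\mathbb R^n$ and

$$F(z):=F_{00}+\sum_i x_iF_{i0}+\sum_j y_jF_{0j}+\sum_{i,j}x_iy_jF_{ij}=:F_{00}+Ax+By+\beta(x,y),$$

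where the $F_{ij}$ are rational symmetric $m\times m$ matrices of total bit length $\ell$. We assume that $F$ is not constant. After an affine change of each variable, the domain is $\mathcal Q:=[-1,1]^n$. For a compact set $\mathcal X$, put

$$\Phi(\mathcal X):=\min_{z\in\mathcal X}\bar\lambda\{F(z)\},$$

where $\bar\lambda$ is the greatest eigenvalue. We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm, and $|\cdot|_\infty$ for the maximum norm.

**Definition (Problem $E(\kappa)$).** Given $F$ and $\epsilon\in(0,1)$, find a rational number $L$ and a rational point $z\in\kappa\mathcal Q$ such that

$$L\le\Phi(\mathcal Q),\qquad \bar\lambda\{F(z)\}\le L+\epsilon. \tag{1}$$

Problem $E(1)$ is the BMI eigenvalue problem of [3, 4]. For any $\kappa$, a positive $L$ proves that the BMI has no solution in $\mathcal Q$. If $\Phi(\mathcal Q)<-\epsilon$, then $F(z)\prec0$.

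We will use the constants

$$\chi:=\ln(1+\sqrt2),\qquad K:=\frac{\pi}{2\chi}=1.782\ldots,\qquad \kappa_0:=\sqrt{1+K}<1.668.$$

Time is measured in bit operations. Our randomized algorithms always give correct outputs, and only their running time is random.

### 2.2 Known Results

**Lemma 1** [8, 9]. Let $\gamma(x,y)$ be a rational bilinear form.

(i) There are an absolute integer constant $C\ge2$ and a deterministic polynomial time algorithm which finds a vertex $s$ of $\mathcal Q$ with $\gamma(s)\ge(2/C)\max_{\mathcal Q}\gamma$.

(ii) The minimum of $\sum_i\pi_i$, subject to $\gamma(z)\le\sum_i\pi_iz_i^2$ for all $z$, is at most $K\max_{\mathcal Q}\gamma$.

Part (ii) is the dual form of the Grothendieck inequality, and the minimization is an LMI problem.

**Lemma 2** [18, 19].

(i) Let $g,g'$ be independent copies of a centered Gaussian vector, and let $f$ be a Lipschitz matrix function. Then
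$$\mathbb E\|f(g)-\mathbb Ef(g)\|\le\tfrac\pi2\,\mathbb E\|Df(g)g'\|.$$

(ii) Let $M_i$ be symmetric $m\times m$ matrices with $\sum_iM_i^2\preceq G^2I$, and let $g_i$ be independent standard Gaussians. Then $\mathbb E\|\sum_ig_iM_i\|\le G\sqrt{2\ln 2m}$.

For the matrices in (ii), the Cauchy–Schwarz inequality also gives

$$\Big\|\sum_ia_iM_i\Big\|\le G|a|. \tag{2}$$

**Lemma 3** [20, 11]. Up to a factor polynomial in the bit length of the coefficients:

(i) Solvability of $j$ polynomial inequalities of degree at most $e$ in $k$ real variables is decidable in time $(je)^{O(k)}$.

(ii) Let $q:\mathbb R^k\to\mathbb R^j$ have degree at most two, and let $\varphi$ be a polynomial of degree $e$. In time $(ek)^{O(j)}$, one can decide whether $\varphi\circ q$ has a real zero, and compute a univariate algebraic representation of one if it does.

## 3. Upper and Lower Bounds

We call $(r,G)$ a *scaling* of $F$ if all $r_i>0$, $|r|\le1$, and

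$$\sum_i r_i^{-2}\,(\partial_iF(z))^2\preceq G^2I\quad\text{for all }z\in2\mathcal Q.$$

**Property 1.** A rational scaling is computable in polynomial time in the following cases.

(i) For every $F$, one with $G\le5S$, where $S:=\sum_{(i,j)\ne(0,0)}\|F_{ij}\|$.

(ii) For $F=\mathrm{diag}(\gamma-b,\;b-\gamma)$, one with $G=12CD$. Here $b$ is a constant vector, and $\gamma$ is a list of at most $D$ linear or bilinear forms, each bounded by $C$ on $\mathcal Q$.

*Proof.* (i) Let $S_i$ be the sum of the norms of the coefficients which involve $z_i$. Then $\sum_iS_i\le2S$, and $\|\partial_iF\|\le2S_i$ on $2\mathcal Q$. The choice $r_i^2=S_i/(2S)$ gives $G=4S$. Positive rational approximations give the claim.

(ii) For each form $\gamma_k$, we find weights with $\sum_i\pi_{ki}\le2C$ and

$$\sum_i(\partial_i\gamma_k)^2/\pi_{ki}\le32C\quad\text{on }2\mathcal Q.$$

For a linear form, take the absolute values of its coefficients and omit the zero terms. For a bilinear form, take positive weights from Lemma 1(ii). Maximizing $\gamma_k(z)-\sum_i\pi_{ki}z_i^2$ over $x$ alone and over $y$ alone, and adding the two resulting inequalities, gives

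$$\sum_i(\partial_i\gamma_k)^2/\pi_{ki}\le4\sum_i\pi_{ki}z_i^2\le32C.$$

Now choose $r$ with $|r|\le1$ and $r_i^2\ge\sum_k\pi_{ki}/(4CD)$. Then $\sum_ir_i^{-2}(\partial_i\gamma_k)^2\le128C^2D\le G^2$ for every $k$. ∎

Until the end of Section 4.1, we fix a scaling and regard $F$ as a function of $\zeta_i:=r_iz_i$. The domain becomes $\mathcal B:=\prod_i[-r_i,r_i]$, which lies in the unit ball. We have $\sum_i(\partial_iF)^2\preceq G^2I$ on $2\mathcal B$, so $F$ is $G$-Lipschitz there by (2).

### 3.1 Lower Bound

Let $F_L(\mu,Z)$ be the affine function obtained from $F$ by replacing each linear term $\zeta_i$ with $\mu_i$ and each product $\zeta_i\zeta_j$ with $Z_{ij}$. For a positive integer $J$, put

$$W:=\lceil J\ln2m\rceil,\qquad T:=JW,\qquad \omega:=1/\lceil\sqrt{JT}\rceil.$$

For a subspace $U$ with orthogonal projector $\Pi$, and for $c\in U$, define

$$\mathcal P(U,c):=\{(\mu,Z):\ Z\succeq\mu\mu^T,\ \ Z_{ii}\le r_i^2,\ \ \mathrm{tr}(\Pi Z)-2c^T\mu+|c|^2\le1/J\}. \tag{3}$$

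If $\mu,Z$ are the first two moments of a random vector $\zeta$, the last constraint says $\mathbb E|\Pi\zeta-c|^2\le1/J$. Minimizing $\bar\lambda\{F_L\}$ over (3) is an LMI problem.

The following algorithm branches along directions in which the relaxed optimizers accumulate mass.

**Algorithm 1.** Start from the state $(t,U,c,H)=(0,\{0\},0,0)$. Process each state by the first applicable rule.

- **R1 (Branching).** If $H$ has an eigenvalue $\lambda>1$, choose a unit eigenvector $e$. For every $a\in\omega\mathbb Z$ with $|c+ae|\le2$, create the state $(t,\ U+\mathbb Re,\ c+ae,\ H-\lambda ee^T)$.
- **R2 (Bounding).** If $t<T$, compute a minimizer $(\mu_{t+1},Z_{t+1})$ of $\bar\lambda\{F_L\}$ over $\mathcal P(U,c)$, and create the state $(t+1,\ U,\ c,\ H+(I-\Pi)Z_{t+1}(I-\Pi))$. If $\mathcal P(U,c)$ is empty, discard the state.
- **R3.** Otherwise, the path to this state is *complete*.

Return

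$$L:=\min_{\text{complete paths}}\ \max_{1\le t\le T}\bar\lambda\{F_L(\mu_t,Z_t)\}.$$

Along a path, let $\Pi_t,c_t$ be the projector and center used at the $t$-th bounding step.

**Property 2.** Algorithm 1 creates $(2m)^{O(J^2\log2J)}$ states, and $L\le\Phi(\mathcal Q)$. On every complete path,

$$\sum_{t=1}^T(I-\Pi_t)Z_t(I-\Pi_t)\preceq2I. \tag{4}$$

*Proof.* By induction, $H\succeq0$ and $H$ vanishes on $U$. Rule R2 is used only when $\|H\|\le1$, and it adds a matrix of trace at most 1. Hence $\|H\|\le2$ throughout.

The sum of the matrices added so far equals $H+\sum_j\lambda_je_je_j^T$, where the $e_j$ form an orthonormal basis of $U$ and $1<\lambda_j\le2$. This proves (4). Taking traces gives $\dim U\le T$.

A state is determined by $t$ and a list of at most $T$ integers $a/\omega$, whose squares sum to at most $4/\omega^2\le16JT$. Comparison with the volume of a ball bounds the number of states by $(T+1)^2(O(\sqrt J))^T$, which gives the stated count.

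Finally, let $\zeta^*\in\mathcal B$ be a minimizer. At each branching, choose $a$ nearest to $e^T\zeta^*$. Then

$$|\Pi\zeta^*-c|^2\le T\omega^2/4\le1/(4J),$$

and in particular $|c|\le2$. Thus $(\zeta^*,\zeta^*\zeta^{*T})$ is feasible at every bounding step on this path. The path is complete, and all its values are at most $\Phi(\mathcal Q)$. ∎

### 3.2 Upper Bound

As in [4], the upper bound is obtained from the lower bound optimizers. We average them and then round.

Take a path which attains $L$, and divide $1,\dots,T$ into $J$ consecutive blocks of length $W$. Since $|c_t|^2$ is nondecreasing and at most 4, it increases by at most $4/J$ on some block. Let $(\mu,Z)$ be the average of $(\mu_t,Z_t)$ over this block, and put $\Sigma:=Z-\mu\mu^T\succeq0$.

**Property 3.** One has $\bar\lambda\{F_L(\mu,Z)\}\le L$, and

$$\Sigma\preceq\Sigma_1+(4/W)I\quad\text{for some }\Sigma_1\succeq0\text{ with }\mathrm{tr}\,\Sigma_1\le18/J. \tag{5}$$

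*Proof.* The first claim follows from convexity. Let $c$ be the first center of the block. Since $c_t-c$ is orthogonal to $c$, we have $|c_t-c|^2\le4/J$ on the block.

Let $\zeta_t$ be a random vector with moments $(\mu_t,Z_t)$. Write $\zeta_t-c=a_t+b_t$, where $a_t=\Pi_t\zeta_t-c$ and $b_t=(I-\Pi_t)\zeta_t$. By (3) and the triangle inequality, $\mathbb E|a_t|^2\le9/J$. A covariance is dominated by the second moment about any point, so

$$\Sigma\preceq\frac1W\sum_t\mathbb E(\zeta_t-c)(\zeta_t-c)^T\preceq\frac2W\sum_t\mathbb Ea_ta_t^T+\frac2W\sum_t\mathbb Eb_tb_t^T.$$

Take the first term as $\Sigma_1$, and apply (4) to the second. ∎

Write $\Sigma_{ij}=\sigma_i\sigma_jR_{ij}$, where $\sigma_i\ge0$ and $R\succeq0$ has unit diagonal. Let $\circ$ denote the entrywise product, and define

$$\Omega:=\sum_{k\ge0}\frac{\chi^{2k+1}}{(2k+1)!}\,\Theta^kR^{\circ2k}\Theta^k,\qquad\Theta:=\mathrm{diag}(I_{n_x},-I_{n_y}).$$

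By the Schur product theorem and $\sinh\chi=1$, the matrix $\Omega$ is positive semidefinite with unit diagonal. Draw $g\sim N(0,R\circ\Omega)$ and put

$$\hat\zeta_i:=\mu_i+\sqrt K\,\sigma_i\,\mathrm{sgn}(g_i). \tag{6}$$

This is Krivine's rounding applied to the covariance.

**Property 4.** One has $\hat\zeta\in\kappa_0\mathcal B$ and $\mathbb EF(\hat\zeta)=F_L(\mu,Z)$.

*Proof.* We have $|\hat\zeta_i|\le\sqrt{1+K}\sqrt{\mu_i^2+\sigma_i^2}\le\kappa_0r_i$ and $\mathbb E\hat\zeta=\mu$. If $i$ belongs to $x$ and $j$ to $y$, then $(R\circ\Omega)_{ij}=\sin(\chi R_{ij})$. Hence

$$\mathbb E\,\mathrm{sgn}(g_i)\,\mathrm{sgn}(g_j)=\tfrac2\pi\arcsin\sin(\chi R_{ij})=R_{ij}/K,$$

and $\mathbb E\hat\zeta_i\hat\zeta_j=Z_{ij}$. No other products occur in $F$. ∎

## 4. Worst Case Analysis

### 4.1 Additive Gap

**Lemma 4.** One has $\mathbb E\|F(\hat\zeta)-F_L(\mu,Z)\|\le25\,GJ^{-1/6}$.

*Proof.* Let $\theta:=J^{-1/3}$. Define $\zeta^\theta$ by (6), with sgn replaced by $\phi(s):=\max\{-1,\min\{1,s/\theta\}\}$. Then

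$$\mathbb E|\hat\zeta-\zeta^\theta|^2\le K\sum_i\sigma_i^2\,\mathbb P(|g_i|<\theta)\le2\theta.$$

Since $F$ is $G$-Lipschitz, replacing $\hat\zeta$ by $\zeta^\theta$ changes the expected deviation from the mean by at most $3G\sqrt\theta$.

Apply Lemma 2(i) to $f(g)=F(\zeta^\theta)$. We have

$$Df(g)g'=\sqrt K\sum_i\sigma_ig_i'M_i,\qquad M_i:=\phi'(g_i)\,\partial_iF(\zeta^\theta),\qquad \sum_iM_i^2\preceq(G/\theta)^2I.$$

By (5) and the Schur product theorem, the vector $(\sigma_ig'_i)$ has covariance $\Sigma\circ\Omega\preceq\Sigma_1\circ\Omega+(4/W)I$. By Jensen's inequality, the expected norm does not decrease if we replace this vector by a sum of independent Gaussian vectors with covariances $\Sigma_1\circ\Omega$ and $(4/W)I$.

Use (2) and $\mathrm{tr}(\Sigma_1\circ\Omega)=\mathrm{tr}\,\Sigma_1$ for the first vector, and Lemma 2(ii) for the second. As $\frac\pi2\sqrt K<3$, the total is at most

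$$3G\sqrt\theta+\frac{3G}{\theta}\left(\sqrt{\frac{18}J}+\sqrt{\frac{8\ln2m}W}\right)\le25\,GJ^{-1/6}.\qquad∎$$

**Theorem 1.** Given $F$, a rational scaling $(r,G)$, and $\eta\in(0,1)$, one can compute rational $L\le\Phi(\mathcal Q)$ and $z\in\kappa_0\mathcal Q$ with

$$\bar\lambda\{F(z)\}\le L+\eta G.$$

The expected time is $(2m)^{O(\eta^{-12}\log(2/\eta))}$ times a polynomial in the input length.

*Proof.* Take $J=\lceil(100/\eta)^6\rceil$. By Property 3, Lemma 4 and Markov's inequality, $\bar\lambda\{F(\hat\zeta)\}\le L+\eta G/2$ with probability at least $1/2$. Property 2 gives the lower bound and the number of states.

The remaining $\eta G/2$ absorbs finite precision. We solve the LMI problems to accuracy $\eta G/4$ by the ellipsoid method [21], discard states for which it finds no feasible point, and subtract $\eta G/4$ from $L$. The method succeeds on the path used in Property 2. There the last constraint of (3) has slack at least $3/(4J)$ at the minimizer, and the other constraints are strict at $(0,\mathrm{diag}(r_i^2)/2)$. So (3) contains a ball whose radius has polynomial bit length.

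Eigenvectors are replaced by rational, exactly orthonormal approximations, and $g$ is sampled with polynomially many bits. This changes (4) and the success probability negligibly. We round the sample toward zero, test the required inequality exactly, and repeat until it holds. ∎

**Remark 1.** With Property 1(i), Theorem 1 gives the gap $\eta S$ in polynomial time for each fixed $\eta$, even when $m$ grows. The gap estimate of [4], which needs no enlargement, is the part of $S$ contributed by the bilinear terms. An additive gap does not settle a BMI whose margin is tiny compared with its coefficients, and we now remove it.

### 4.2 Exact Correction

Let $d\le m(m+1)/2$ be the dimension of the span of the nonconstant coefficients of $F$. We identify this span with $\mathbb R^d$ through a rational basis.

The first lemma is a quantitative form of an index principle for quadratic maps used in geometric control [22, Ch. 20]. Its conclusion does not depend on the conditioning of the map.

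**Lemma 5.** Let $q$ be a homogeneous quadratic map from a Euclidean space to $\mathbb R^d$, and let $\rho\in\mathbb R^d$. Suppose that for every $\lambda\in\mathbb R^d$ there is a subspace of dimension $d+1$ on which

$$\lambda^Tq(w)\le-|\lambda^T\rho|\,|w|^2.$$

Then $q(w)=\rho$ for some $w$ with $|w|\le1$.

*Proof.* For $t>0$, let $w$ minimize $\frac12|q(w)-\rho|^2+t|w|^2$, and put $\lambda:=q(w)-\rho$. Differentiation along the ray through $w$ gives $\lambda^Tq(w)=-t|w|^2$.

If $Dq(w)h=0$, then $q(w+sh)=q(w)+s^2q(h)$. The second order condition therefore gives $\lambda^Tq(h)+t|h|^2\ge0$. The kernel of $Dq(w)$ has codimension at most $d$, so it contains a nonzero vector of the assumed subspace. Hence $|\lambda^T\rho|\le t$, and

$$|\lambda|^2+t|w|^2=-\lambda^T\rho\le t.$$

Thus $|w|\le1$ and $|q(w)-\rho|\le\sqrt t$. Let $t\to0$ and use compactness. ∎

The next lemma is the barycentric spanner construction of Awerbuch and Kleinberg [23], with an approximate oracle.

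**Lemma 6.** Let $f$ be a rational vector-valued map which is linear or bilinear. In polynomial time, one can find vertices $s_1,\dots,s_h$ of the unit cube, and linear or bilinear forms $a_1,\dots,a_h$ respectively, such that the $f(s_i)$ are linearly independent and

$$f=\sum_ia_i\,f(s_i),\qquad |a_i|\le C\ \text{ on the unit cube}.$$

*Proof.* For any functional $\lambda$, we can maximize $|\lambda\circ f|$ over the vertices within the factor $2/C$. This is trivial for linear $f$, and is Lemma 1(i) for bilinear $f$.

Apply this to functionals which vanish on the vectors found so far. This yields a basis $f(s_1),\dots,f(s_h)$ of the span of the image. Let $a_i$ be the coordinates of $f$ in this basis.

Whenever the maximization of some $|a_i|$ returns a vertex $s$ with $|a_i(s)|>2$, replace $s_i$ by $s$ and recompute the coordinates. Each replacement more than doubles the absolute determinant relative to the initial basis. These determinants have polynomial bit length, so the process stops after polynomially many steps. At that time $|a_i|\le C$. ∎

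For linear $f$, the map $x\mapsto x-\sum_ia_i(x)s_i$ is a projection onto $\ker f$. Its operator norm for $|\cdot|_\infty$ is at most $1+C\,\mathrm{rank}f$. The projections below are of this kind.

We now collect directions which do not interact under $\beta$, in the manner of the classical diagonalization of systems of forms [24]. Put

$$N:=2d+1,\qquad p:=1+CNd^2,\qquad M:=2Cdp^2.$$

**Algorithm 2.** Set $P_1=I$ and $P'_1=I$. For $t=1,\dots,N$:

- **S1.** Apply Lemma 6 to $\beta(P_t\,\cdot\,,P_t'\,\cdot)$. For its vertices $(s_k,s_k')$, put $u_{tk}:=P_ts_k$ and $v_{tk}:=P_t's_k'$. Pad with zero vectors so that $k=1,\dots,d$.
- **S2.** Let $P_{t+1}$ project onto $\{x:\beta(x,v_{jk})=0\text{ for all }j\le t\text{ and all }k\}$. Let $P'_{t+1}$ project onto $\{y:\beta(u_{jk},y)=0\text{ for all }j\le t\text{ and all }k\}$.

Finally, put $P:=P_{N+1}$, $P':=P'_{N+1}$, and

$$\beta^\circ(x,y):=\beta(Px,P'y),\qquad\mathcal R:=\mathrm{hull}\,\beta^\circ(\mathcal Q).$$

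The convex set $\mathcal R$ is symmetric, since $\beta^\circ(-x,y)=-\beta^\circ(x,y)$. Every projection has corank at most $Nd^2$ and norm at most $p$. In particular, $|u_{tk}|_\infty,|v_{tk}|_\infty\le p$.

The entries of each new projection are obtained from minors of order at most $Nd^2$, with one common denominator. Thus each round multiplies the bit length by $\mathrm{poly}(d)$, and Algorithm 2 takes time $(2d)^{O(d)}\mathrm{poly}(\ell)$.

The next lemma shows that an error which is small relative to $\mathcal R$ can be removed exactly, at any point.

**Lemma 7.** For every $(x,y)\in\mathbb R^n$, $\nu>0$ and $\rho\in(\nu^2/M)\mathcal R$, there are coefficients $\xi_{tk},\xi'_{tk}\in[-\nu,\nu]$ such that

$$F\Big(x+\sum\xi_{tk}u_{tk},\ y+\sum\xi'_{tk}v_{tk}\Big)=F(x,y)+\rho.$$

*Proof.* By S2,

$$\beta(u_{jk},v_{tk'})=0\quad\text{whenever }j\ne t. \tag{7}$$

The ranges of the projections are nested, so $P=P_tP$ and $P'=P'_tP'$ for each $t$. By Lemma 6, each value of $\beta^\circ$ on $\mathcal Q$ is therefore a combination of the $d$ vectors $\beta(u_{tk},v_{tk})$, with coefficients bounded by $Cp^2$. The same holds for each element of $\mathcal R$.

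Put $\rho_0:=\rho/\nu^2$, so that $M\rho_0\in\mathcal R$. Given $\lambda\in\mathbb R^d$, we can consequently choose $k(t)$ for each $t$ such that

$$\delta_t:=\lambda^T\beta(u_{t,k(t)},v_{t,k(t)})\quad\text{satisfies}\quad|\delta_t|\ge\frac{M|\lambda^T\rho_0|}{Cdp^2}=2|\lambda^T\rho_0|.$$

Write the increment of $F$, as a function of $w=(\xi,\xi')$, in the form $\Lambda w+q(w)$. Here $\Lambda$ is linear with values in $\mathbb R^d$, and $q(w)=\beta(\sum\xi_{tk}u_{tk},\sum\xi'_{tk}v_{tk})$.

Consider the $N$-dimensional subspace given by

$$\xi_{t,k(t)}=\alpha_t,\qquad\xi'_{t,k(t)}=-\mathrm{sgn}(\delta_t)\,\alpha_t,$$

with all other coefficients zero and $\mathrm{sgn}\,0:=1$. On it, $|w|^2=2|\alpha|^2$, and (7) gives

$$\lambda^Tq(w)=-\sum_t|\delta_t|\alpha_t^2\le-|\lambda^T\rho_0|\,|w|^2.$$

Its intersection with $\ker\Lambda$ has dimension at least $N-d=d+1$. Lemma 5, applied on $\ker\Lambda$, gives $w$ with $|w|\le1$, $\Lambda w=0$ and $q(w)=\rho_0$. The coefficients $\nu w$ are as required. ∎

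### 4.3 Removal of the Gap

The rest of $F$ depends on few linear forms. Indeed,

$$F(x,y)-\beta^\circ(x,y)=F_{00}+Ax+By+\beta((I-P)x,\,y)+\beta(Px,\,(I-P')y). \tag{8}$$

Define the linear maps

$$f(x):=\big(Ax,\ (I-P)x,\ \beta(Px,(I-P')\,\cdot\,)\big),$$
$$f'(y):=\big(By,\ (I-P')y,\ \beta((I-P)\,\cdot\,,y)\big).$$

Each has rank at most $d+Nd^2+Nd^3$. Expression (8) is unchanged when $x$ moves within a fiber of $f$, or $y$ within a fiber of $f'$.

Apply Lemma 6 to $f$, $f'$ and $\beta^\circ$ to obtain

$$f=\sum_ia_i\,f(s_i),\qquad f'=\sum_ja'_j\,f'(s'_j),\qquad\beta^\circ=\sum_kb_k\,\rho_k,$$

with at most $d$ vectors $\rho_k\in\mathcal R$. Let $\gamma$ be the list of all the forms $a_i,a'_j,b_k$. Each is bounded by $C$ on $\mathcal Q$, and their number is at most

$$D:=3d+2Nd^2+2Nd^3=O(d^4).$$

For a rational $\delta\in(0,0.3]$, put

$$\nu:=\frac{\delta}{2Ndp},\qquad\tau:=\frac{\nu^2}{5CDdM}.$$

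Let $\mathcal Z$ be the set of points

$$\Big(\sum_i\alpha_is_i+\sum_{t,k}\xi_{tk}u_{tk},\ \ \sum_j\alpha'_js'_j+\sum_{t,k}\xi'_{tk}v_{tk}\Big) \tag{9}$$

with $|\alpha_i|,|\alpha_j'|\le\tau$ and $|\xi_{tk}|,|\xi'_{tk}|\le\nu$. Since $D\tau+Ndp\nu\le\delta$, we have $\mathcal Z\subset\delta\mathcal Q$. On any translate of $\mathcal Z$, the function $F$ is biaffine in these $O(d^4)$ coefficients, which range over a box.

**Lemma 8.** If $z\in\mathcal Q$, $\tilde z\in\kappa_0\mathcal Q$ and $|\gamma(z)-\gamma(\tilde z)|_\infty\le\tau$, then $F(z)\in F(\tilde z+\mathcal Z)$.

*Proof.* Put $\alpha_i:=a_i(x)-a_i(\tilde x)$, $\alpha_j':=a_j'(y)-a_j'(\tilde y)$, and

$$z_1=(x_1,y_1):=\tilde z+\Big(\sum_i\alpha_is_i,\ \sum_j\alpha'_js_j'\Big).$$

Then $f(x_1)=f(x)$ and $f'(y_1)=f'(y)$. By (8),

$$F(z)-F(z_1)=\sum_k\big(b_k(z)-b_k(z_1)\big)\rho_k.$$

Both $\tilde z$ and $z_1$ lie in $2\mathcal Q$, and $|z_1-\tilde z|_\infty\le D\tau$. Bilinearity gives $|b_k(z_1)-b_k(\tilde z)|\le4CD\tau$, and hence $|b_k(z)-b_k(z_1)|\le5CD\tau$. Since $\mathcal R$ is convex and symmetric,

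$$F(z)-F(z_1)\in5CDd\tau\,\mathcal R=(\nu^2/M)\,\mathcal R.$$

Lemma 7, applied at $z_1$, completes the proof. ∎

An additive approximation of $\gamma$ therefore suffices to reproduce $F$ exactly. This gives the reduction.

**Theorem 2.** Fix a rational $\delta\in(0,0.3]$. In expected time $2^{\mathrm{poly}(d)}\mathrm{poly}(\ell)$, one can compute $\mathcal Z$ and a list $\mathcal L$ of $2^{O(d^4\log2d)}$ rational points such that

$$F(\mathcal Q)\subset\bigcup_{\tilde z\in\mathcal L}F(\tilde z+\mathcal Z),\qquad\mathcal L+\mathcal Z\subset(\kappa_0+\delta)\mathcal Q. \tag{10}$$

*Proof.* Let $b$ range over the vectors with entries in $(\tau/2)\mathbb Z\cap[-C-1,C+1]$ and the same length as $\gamma$. Since $1/\tau\le\mathrm{poly}(d)$, their number is as stated. For each $b$, consider

$$F_b:=\mathrm{diag}(\gamma-b,\ b-\gamma),\qquad\bar\lambda\{F_b(z)\}=|\gamma(z)-b|_\infty.$$

Apply Theorem 1 with the scaling of Property 1(ii) and $\eta=\tau/(24CD)$. In expected time $2^{\mathrm{poly}(d)}\mathrm{poly}(\ell)$, it returns $\tilde z_b\in\kappa_0\mathcal Q$ with

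$$|\gamma(\tilde z_b)-b|_\infty\le\min_{z\in\mathcal Q}|\gamma(z)-b|_\infty+\tau/2.$$

Let $\mathcal L$ consist of these points. For any $z\in\mathcal Q$, some $b$ satisfies $|\gamma(z)-b|_\infty\le\tau/4$. Then $|\gamma(z)-\gamma(\tilde z_b)|_\infty\le\tau$, and Lemma 8 gives the first inclusion. The second follows from $\mathcal Z\subset\delta\mathcal Q$. ∎

The main result follows.

**Theorem 3.** Fix $\kappa>\kappa_0$, for example $\kappa=1.67$. Problem $E(\kappa)$ can be solved in expected time

$$2^{\mathrm{poly}(m)}\cdot\mathrm{poly}(\ell,\log(1/\epsilon)),$$

where the second polynomial does not depend on $m$. Moreover, in expected time $2^{\mathrm{poly}(m)}\mathrm{poly}(\ell)$, one can correctly assert either that $F(z)\preceq0$ has no solution in $\mathcal Q$, or that it has a solution in $\kappa\mathcal Q$. The same holds for $F(z)\prec0$.

*Proof.* Use Theorem 2 with $\delta\le\kappa-\kappa_0$, and put $\Phi_*:=\Phi(\mathcal L+\mathcal Z)$. By (10),

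$$\Phi(\kappa\mathcal Q)\le\Phi_*\le\Phi(\mathcal Q). \tag{11}$$

The condition $F\preceq tI$ holds exactly when all coefficients of the polynomial $s\mapsto\det((s+t)I-F)$ are nonnegative. It holds strictly exactly when they are positive. On each translate of $\mathcal Z$, these are $m$ inequalities of degree at most $2m$ in $O(d^4)$ variables. By Lemma 3(i), we can compare $\Phi_*$ exactly with any rational $t$. The choice $t=0$ proves the last two assertions.

Bisection on $t$ gives $L\le\Phi_*\le L+\epsilon/2$, together with a translate which contains a point of value at most $L+\epsilon/2$. Next, bisect the coefficient intervals in (9), always keeping a part which contains such a point. The range and a Lipschitz constant of the objective have bit length $2^{\mathrm{poly}(m)}\mathrm{poly}(\ell)$. Hence, within the stated time, the center of the remaining box has value at most $L+\epsilon$. ∎

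**Remark 2.** For purely bilinear $F=\beta$, we have $\Phi(\kappa\mathcal Q)=\kappa^2\Phi(\mathcal Q)$. Then (11) approximates the optimum on the *original* box within the factor 2.79. In particular, the maximum over $\mathcal Q$ of the least of any fixed number of bilinear forms, with coefficients of arbitrary signs, can be approximated within this factor in expected polynomial time.

**Remark 3.** Theorem 2 uses neither the symmetry of $F$ nor its eigenvalues, so it holds for every rational biaffine map into $\mathbb R^d$. One example is the closed loop matrix of a plant of fixed order, with many actuator gains $x$, many sensor gains $y$, and a fixed static interconnection. Every closed loop matrix attainable on $\mathcal Q$ is retained, and so are equality specifications such as pole locations.

A larger domain allows a much smaller exponent.

**Theorem 4.** For some $\kappa(m)\le\mathrm{poly}(m)$, Problem $E(\kappa(m))$ can be solved deterministically in time $(2m)^{O(m^2)}\mathrm{poly}(\ell,\log(1/\epsilon))$.

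*Proof.* For $z\in\mathcal Q$, put $z_1:=(\sum_ia_i(x)s_i,\ \sum_ja'_j(y)s_j')\in CD\,\mathcal Q$. By (8),

$$F(z)-F(z_1)=\beta^\circ(z)-\beta^\circ(z_1)\in(1+C^2D^2)\mathcal R.$$

Lemma 7 removes this difference with coefficients of size $\mathrm{poly}(d)$. Thus $F(\mathcal Q)\subset F(\mathcal E)$, where $\mathcal E$ is the image under (9) of a Euclidean ball of integer radius $\mathrm{poly}(d)$. Also, $\mathcal E\subset\mathrm{poly}(d)\,\mathcal Q$.

Add squared slack variables to the ball constraint and to the $m$ inequalities expressing $F\preceq tI$. The sum of the squares of the resulting equations is a polynomial of degree at most $2m$ in $d+m+1$ quadratic functions of $\mathrm{poly}(m)$ variables. Lemma 3(ii) and bisection on $t$ give $L$ and an algebraic point of value at most $L+\epsilon/2$. A sufficiently close rational point satisfies (1). Algorithm 2 also runs within the stated time. ∎

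## 5. Examples

In this section, we give three examples which show the limits of possible improvements.

### 5.1 Convex Relaxation Alone

Let $n_x=n_y=1$ and

$$F(x,y)=\mathrm{diag}(x,\,-x,\,y,\,-y,\,1-xy).$$

For every $\kappa\ge1$, we have $\Phi(\kappa\mathcal Q)=(\sqrt5-1)/2$. However, the convex hull of $\{(x,y,xy):(x,y)\in\mathcal Q\}$ contains $(0,0,1)$, where the relaxed value is 0. Hence even the full convex hull bound of [4, Remark 3] cannot satisfy (11), whatever the enlargement.

### 5.2 Scalar Problems

**Property 5.** For every fixed $\kappa$ with $1\le\kappa<\sqrt{\pi/2}=1.253\ldots$, Problem $E(\kappa)$ is NP-hard for $m=1$.

*Proof.* Take $F=-\gamma$ for a nonzero bilinear form $\gamma$, and let $V:=\max_{\mathcal Q}\gamma$. A solution of (1) satisfies $V-\epsilon\le\gamma(z)\le\kappa^2V$. Since $V$ is at least the largest absolute coefficient, we can make $\epsilon/V$ as small as we wish. This approximates $V$ within a factor less than $\pi/2$, which is NP-hard by Briët, Regev and Saket [25]. ∎

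### 5.3 Growing Matrix Size

The exponential time hypothesis states that 3-SAT with $k$ variables cannot be solved in time $2^{o(k)}$. For randomized algorithms, we use its randomized version.

**Property 6.** Under this hypothesis, Problem $E(\kappa)$ with $\epsilon=1/10$ cannot be solved in time $2^{o(m^2)}\mathrm{poly}(\ell)$, even if the returned point may lie anywhere in $\mathbb R^n$.

*Proof.* By sparsification [26] and Schaefer's reduction [27], it suffices to consider one-in-three satisfiability with $k$ variables and $O(k)$ clauses. Form the functions

$$x_i-y_i,\qquad x_iy_i-1,\qquad\pm x_a\pm x_b\pm x_c+1,$$

with one function of the last kind for each clause, signed according to its literals. Place them off the diagonal of a symmetric matrix $F$ of size $m=O(\sqrt k)$, whose other entries are zero. By considering $2\times2$ principal submatrices, we see that $\bar\lambda\{F\}$ is at least the absolute value of each entry.

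If the formula is satisfiable, then $\Phi(\mathcal Q)=0$, so the returned point has value at most $1/10$.

Conversely, suppose that $\bar\lambda\{F(z)\}\le1/10$ for some $z\in\mathbb R^n$. Then $|x_i^2-1|\le(1+|x_i|)/10$, so $0.9\le|x_i|\le1.1$. Replacing each $x_i$ by its sign makes every clause function an integer of absolute value at most 0.4. All clauses are then satisfied. Hence the returned point decides satisfiability. ∎

Thus the exponent in Theorem 4 is optimal up to the factor $\log 2m$ under the hypothesis.

## 6. Conclusions

We have shown that, for each matrix size, the gap of the BMI eigenvalue problem can be closed in expected polynomial time if the upper bound may be evaluated on a box enlarged by 67%. The factor depends on neither the matrix size, the number of variables, nor the data. The key step reduces the exact reproduction of the matrix function to an additive approximation of a few normalized forms.

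These are complexity results. The polynomial in the exponent of Theorem 3 has a large degree, so the method improves on enumeration only when the number of variables is very large compared with $m$. We do not claim practical efficiency.

Two questions remain open. The first is the least enlargement that permits polynomial time for every fixed $m$; unless $\mathrm{NP}\subset\mathrm{BPP}$, it lies between 1.253 and 1.668. The second is whether the running time of Theorem 4 can be attained with a constant enlargement.
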